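# Monte Carlo solution of a degenerate Hamilton-Jacobi-Bellman equation with singularity in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degenerate Hamilton-Jacobi-Bellman (HJB) equation with singular initial condition that governs the liquidation of $d$ assets under expected utility. We assume bounded absolute risk aversion, a strongly convex trading cost with Lipschitz gradient, and bounds on the horizon, position, drift and covariance. We construct a Monte Carlo scheme that computes the certainty equivalent and the optimal trading rate at a given state with error $\varepsilon$. Its expected number of vector operations and function evaluations is polynomial in $1/\varepsilon$, independent of $d$, and uniform up to the singularity. If the cost has a Lipschitz Hessian, this number is $O(\varepsilon^{-2-\delta})$ for every $\delta>0$. When the cost is accessible only through point evaluations, the exponent $2$ cannot be lowered uniformly in $d$, and no deterministic method has an exponent independent of $d$.

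## 1. Introduction

Our goal is to compute the value function and the optimal strategy of an investor who has to liquidate a portfolio of $d$ assets by a deadline. For exponential utility the optimal strategy is deterministic; see Schied et al. (2010). For other utility functions one has to deal with a degenerate HJB equation in $d+1$ space variables, whose initial value is $-\infty$ away from the zero portfolio. Lazgham (2016) removes this singularity by subtracting the contribution of the linear strategy. He then studies finite difference schemes for $d=1$ in the framework of Barles and Souganidis (1991), under an additional regularity assumption and without a rate.

Grids are of no use for large baskets. As observed in Lazgham (2016), however, the Monte Carlo scheme of Fahim et al. (2011) does not apply either. There are three obstacles. The equation diffuses in one direction only, while its nonlinearity involves the gradient in all directions. The nonlinearity contains a Fenchel-Legendre transform of a quotient and is not Lipschitz. Finally, the coefficients remain irregular at time $0$ after the singularity has been subtracted.

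More recent methods for high-dimensional equations meet the same obstacles. The multilevel Picard schemes of Hutzenthaler et al. (2022) and Neufeld et al. (2023) need a nondegenerate diffusion and a Lipschitz nonlinearity, and Hutzenthaler and Nguyen (2025) exhibit an HJB equation on which such schemes suffer from the curse of dimensionality. The preprint arXiv:2612.44687 obtains polynomial cost for heat equations with Lipschitz gradient-dependent nonlinearities. Singular terminal values are treated through expansions by Graewe et al. (2018) and, numerically, by Kruse et al. (2026), in models where homogeneity eliminates the position variable.

We show that the problem is nevertheless tractable in every dimension. Suppose that the risk aversion, the horizon, the Euclidean norms of position and drift, and the operator norm of the covariance are bounded, and that the cost function is strongly convex with Lipschitz gradient. Then the certainty equivalent and the optimal rate can be computed within $\varepsilon$ by $C\varepsilon^{-C}$ vector operations and function evaluations, where $C$ depends only on these bounds (Theorem 4.1). If the Hessian of the cost is $L$-Lipschitz, the count becomes $\varepsilon^{-2-\delta}$ times a polynomial in $L$. In that case the same effort suffices to execute an $\varepsilon$-optimal strategy (Corollary 4.7).

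We also prove lower bounds for algorithms that learn the cost function by evaluating it (Theorem 5.1). In dimension $d$, a randomized algorithm needs at least $c_d\varepsilon^{-2d/(d+30)}$ evaluations and a deterministic one at least $c_d\varepsilon^{-d/15}$. For costs with Lipschitz Hessian the optimal dimension-independent exponent is therefore $2$, and randomization is necessary. To the best of our knowledge, these are the first complexity bounds for this equation with general utility.

Several ingredients of the scheme are known. We iterate on the feedback function over short time intervals, as Delarue (2002) and Bender and Zhang (2008) do for coupled forward-backward equations. The iteration is organized on several levels, following Giles (2008) and the multilevel Picard method. The drift is sampled at random times with level-dependent frequencies. This is a continuous-time version of the multilevel Euler-Maruyama method of Jacot (2026), who also mentions the Poisson limit.

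Two further steps are specific to our equation. First, an entropy estimate yields dimension-free bounds on the first two derivatives of the value function up to the singularity. Second, because the second-order term is one-dimensional, the $d$-dimensional weight in the gradient formula can be replaced by a projection of rank two. This removes $d$ from the variance.

Our assumptions exclude bid-ask spreads and pure power costs other than the quadratic one. The constants are large, and we make no claim about practical running times.

## 2. Modeling framework

Let $B$ be a finite-dimensional Brownian motion on Wiener space with its augmented filtration, and write $\mathbb E_t$ for conditional expectations. Put $S_t=\sigma B_t+bt\in\mathbb R^d$ and $\Sigma=\sigma\sigma^\top$. A strategy is a progressively measurable process $\xi$ with $\mathbb E\int_0^T|\xi_t|^2dt<\infty$ and $\int_0^T\xi_t\,dt=X_0$. Its position and revenues are
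$$X_t=X_0-\int_0^t\xi_s\,ds,\qquad \mathcal R^\xi_t=R_0+\int_0^tX_s\cdot dS_s-\int_0^tf(\xi_s)\,ds .$$
The value function is $V(T,X_0,R_0)=\sup_\xi\mathbb E[u(\mathcal R_T^\xi)]$. With $f^*$ the Fenchel-Legendre transform of $f$, its HJB equation is
$$V_t=\frac{x^\top\Sigma x}{2}V_{rr}+b\cdot x\,V_r+V_r\,f^*\Big(-\frac{\nabla_xV}{V_r}\Big),\qquad V(0+,x,r)=\begin{cases}u(r),&x=0,\\-\infty,&x\ne0.\end{cases}$$
See Lazgham (2015a,b) for the link between $V$ and this equation. We work directly with $V$ and prove all the properties that we use.

**Assumption 2.1.** There is a constant $\Lambda\ge1$ with the following properties.

1. $u\in C^2(\mathbb R)$, $u'>0$ and $0\le-u''/u'\le\Lambda$.
2. $f\in C^1(\mathbb R^d)$, $f(0)=0$, $\nabla f(0)=0$, $f-\frac1{2\Lambda}|\cdot|^2$ is convex, and $\nabla f$ is $\Lambda$-Lipschitz.
3. $\|\Sigma\|\le\Lambda$, $|b|\le\Lambda$, $0<T\le\Lambda$ and $|X_0|\le\Lambda$.

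This assumption is in force throughout. Vectors carry the Euclidean norm and matrices the operator norm. The matrix $\Sigma$ may be singular, $R_0$ is arbitrary, and $T$ may be arbitrarily small. Until Section 5.2, the letter $C$ denotes constants that depend only on $\Lambda$. We often use that $\nabla f^*=(\nabla f)^{-1}$ is $\Lambda$-Lipschitz and that
$$u'(r')\le u'(r)e^{\Lambda|r'-r|}.\tag{2.1}$$

The quantities to be computed are the certainty equivalent and the optimal rate,
$$\mathcal E=u^{-1}\big(V(T,X_0,R_0)\big),\qquad \xi^*=\nabla f^*\Big(-\frac{\nabla_xV}{V_r}(T,X_0,R_0)\Big).$$
Proposition 3.3 justifies the second formula. If $u<\bar u<\infty$, then (2.1) gives $\bar u-u\ge u'/\Lambda$. Hence the function $\log(\bar u-V)$ approximated in Lazgham (2016) is a $\Lambda$-Lipschitz function of $\mathcal E$.

## 3. Auxiliary problem, vanishing singularity and regularity

Following Lazgham (2016), we subtract the cost of the linear strategy. For a horizon $\tau\in\,]0,\Lambda]$ we use the state
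$$z=(x,\rho),\qquad \rho=r-\tau f(x/\tau).$$
Write $\tau_t=\tau-t$. For a bounded progressively measurable process $\eta$, put
$$v_t=\frac x\tau-\int_0^t\eta_s\,ds,\qquad X_t=\tau_tv_t,\qquad\zeta_t=\tau_t\eta_t,\qquad\xi_t=v_t+\zeta_t .$$
Then $\xi$ is a strategy with position $X$. Let $\rho_t=\mathcal R^\xi_t-\tau_tf(v_t)$, $Z_t=(X_t,\rho_t)$ and $D(\zeta,v)=f(v+\zeta)-f(v)-\nabla f(v)\cdot\zeta$. Differentiation gives
$$dX_t=-\Big(\frac{X_t}{\tau_t}+\zeta_t\Big)dt,\qquad d\rho_t=X_t\cdot dS_t-D(\zeta_t,v_t)\,dt .\tag{3.1}$$
The process $w=\xi-v_0$ is linear in $\eta$, does not depend on $z$, and has integral zero. With $N_t=\int_0^t\tau_s\,dS_s$, we have
$$\mathcal R^\xi_\tau=\rho_\tau=\rho+\frac{x\cdot N_\tau}{\tau}-\int_0^\tau\Big(\int_0^tw_s\,ds\Big)\cdot dS_t-I(x,w),\tag{3.2}$$
where
$$I(x,w)=\int_0^\tau\big(f(x/\tau+w_t)-f(x/\tau)\big)dt\ \ge\ \frac1{2\Lambda}\int_0^\tau|w_t|^2dt .$$

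Fix $\underline\tau\in[0,\Lambda]$. Let $\mathcal A_K$ consist of the controls with $|\eta|\le K$ and $\eta_t=0$ whenever $\tau_t\le\underline\tau$. Thus the trading rate is frozen during the last $\underline\tau$ units of time, and $\underline\tau=0$ corresponds to the original problem. Define
$$J(\tau,z,\eta)=\mathbb E[u(\rho_\tau)],\qquad U^K(\tau,z)=\sup_{\eta\in\mathcal A_K}J(\tau,z,\eta).$$
On $\mathcal A_K$ we have $|w|\le K\tau$, and $X$ and $D(\zeta,v)$ are bounded in terms of $\Lambda,K,|x|$. Consequently,
$$\sup_t\mathbb E\,e^{p|\rho_t-\rho|}\ \text{ is bounded in terms of }p,\Lambda,K,|x|.\tag{3.3}$$

**Lemma 3.1.** *There is a unique maximizer in $\mathcal A_K$, and $U^K(\tau,\cdot)$ is differentiable. Along the maximizer, for $t<\tau$,*
$$\begin{gathered}U^K(\tau_t,Z_t)=\mathbb E_t[u(\rho_\tau)],\qquad U^K_\rho(\tau_t,Z_t)=\mathbb E_t[u'(\rho_\tau)],\\-\tau_t\nabla_xU^K(\tau_t,Z_t)=\mathbb E_t\Big[u'(\rho_\tau)\Big(\int_t^\tau\big(\nabla f(\xi_s)-\nabla f(v_t)\big)ds-N_\tau+N_t\Big)\Big].\end{gathered}\tag{3.4}$$
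*With $\pi^K=-\nabla_xU^K/U^K_\rho$, the derivative of $J$ at the maximizer in a bounded direction $\eta'$ equals*
$$\mathbb E\int_0^\tau U^K_\rho(\tau_t,Z_t)\,\tau_t\eta_t'\cdot\big(\pi^K(\tau_t,Z_t)+\nabla f(v_t)-\nabla f(\xi_t)\big)dt.\tag{3.5}$$

*Proof.* The set $\mathcal A_K$ is bounded, closed and convex in $L^2$. On it $J$ is strictly concave, and continuous by (2.1) and (3.3). This gives existence and uniqueness.

The revenues are jointly concave in $(x,r,\eta)$, so $U^K$ is concave in the variables $(x,r)$. At every point it is touched from below by the $C^1$ function $J(\tau,\cdot,\eta)$, with $\eta$ the maximizer. It is therefore differentiable with the same gradient. By (3.2), this is (3.4) for $t=0$.

For $t>0$ we have $\mathbb E_t[u(\rho_\tau)]=J(\tau_t,Z_t,\eta^{t,\omega})\le U^K(\tau_t,Z_t)$, where $\eta^{t,\omega}$ is the shifted control. By separability, $U^K(\tau_t,\cdot)$ is a supremum over a sequence of controls. Switching at time $t$ to the first of them that is $\varepsilon$-optimal at $Z_t$ shows that $U^K(\tau,z)\ge\mathbb E\,U^K(\tau_t,Z_t)$. Hence the shifted control is almost surely optimal, and (3.4) follows from the case $t=0$.

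Finally, the derivative of $\rho_\tau$ in the direction $\eta'$ is
$$\int_0^\tau\eta'_t\cdot\Big(\int_t^\tau\nabla f(\xi_s)\,ds-N_\tau+N_t-\tau_t\nabla f(\xi_t)\Big)dt .$$
Multiplying by $u'(\rho_\tau)$ and using (3.4) gives (3.5). ∎

The next estimate is the basis of everything that follows. Its constants do not depend on $K$.

**Proposition 3.2.** *There is $C_0=C_0(\Lambda)$ such that*
$$|\pi^K(\tau,z)|\le C_0\tau(1+|x|),\qquad|u^{-1}(U^K(\tau,z))-\rho|\le C_0\tau(1+|x|^2).$$

*Proof.* Let $\eta$ be the maximizer and $R=\rho_\tau$. Let $R^0=\rho+x\cdot N_\tau/\tau$ be the revenues of the linear strategy. Define $d\mathbb Q/d\mathbb P=u'(R)/\mathbb E[u'(R)]$ and write $\|y\|^2=\mathbb E^{\mathbb Q}\int_0^\tau|y_t|^2dt$. If $\theta$ is the Girsanov kernel of $\mathbb Q$, the relative entropy of $\mathbb Q$ is $H=\frac12\|\theta\|^2$. The $\mathbb Q$-drift $\mu=b+\sigma\theta$ of $S$ thus satisfies $\|\mu\|^2\le C\tau+CH$.

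The density is a nonincreasing function of $R$, and $\log u'(r)+\Lambda r$ is nondecreasing. Jensen's inequality and Chebyshev's covariance inequality give
$$H\le\mathbb E^{\mathbb Q}[\log u'(R)]-\mathbb E[\log u'(R)]\le\Lambda\big(\mathbb E[R]-\mathbb E^{\mathbb Q}[R]\big).$$
By (3.2),
$$\mathbb E[R]\le\rho+\Lambda\tau|x|+\sup_{y\ge0}\Big(\Lambda\tau^{3/2}y-\frac{y^2}{2\Lambda}\Big)\le\rho+C\tau(1+|x|).\tag{3.6}$$
The revenues of $\lambda\eta$ are concave in $\lambda\in[0,1]$, so $R-R^0$ dominates their derivative at $\lambda=1$. By optimality, this derivative has nonnegative $\mathbb Q$-expectation. Hence
$$\mathbb E^{\mathbb Q}[R]\ge\mathbb E^{\mathbb Q}[R^0]\ge\rho-|x|\sqrt\tau\,\|\mu\|.\tag{3.7}$$
Together these inequalities give $\|\mu\|^2\le C\tau(1+|x|)+C|x|\sqrt\tau\|\mu\|$, and so $\|\mu\|\le C\sqrt\tau(1+|x|)$.

The first inequality in (3.7) and (3.2) also give $\frac1{2\Lambda}\|w\|^2\le\tau\|w\|\|\mu\|$. Therefore (3.4) yields
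$$\tau|\pi^K|\le\Lambda\sqrt\tau\|w\|+\tau^{3/2}\|\mu\|\le C\tau^2(1+|x|).$$

The upper bound on $u^{-1}(U^K)$ follows from (3.6) and Jensen's inequality. For the lower bound, note that $u$ is an increasing convex function of $-e^{-\Lambda r}$. Since $R^0$ is Gaussian, Jensen's inequality gives $u^{-1}(\mathbb E\,u(R^0))\ge\mathbb E R^0-\frac\Lambda2\operatorname{Var}R^0\ge\rho-C\tau(1+|x|^2)$. ∎

Set
$$a(\tau)=(2+\Lambda)e^{\Lambda^2C_0(\Lambda-\tau)},\qquad\mathcal O_\tau=\{(x,\rho):1+|x|\le a(\tau)\},\qquad K_0=\Lambda C_0a(0)+1,$$
and write $U=U^{K_0}$ and $\pi=\pi^{K_0}$.

**Proposition 3.3.** *Let $z\in\mathcal O_\tau$. The optimal process satisfies $Z_t\in\mathcal O_{\tau_t}$, and*
$$\nabla f(\xi_t)=\nabla f(v_t)+\pi(\tau_t,Z_t)\quad\text{for almost all }(t,\omega)\text{ with }\tau_t>\underline\tau.\tag{3.8}$$
*If $\underline\tau=0$, then $\xi$ is optimal among all strategies, so that $U(\tau,z)=V(\tau,x,\rho+\tau f(x/\tau))$.*

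*Proof.* Take $\eta'=-\eta\mathbf 1_E$ in (3.5), with $E$ an arbitrary progressive set. This gives $\zeta_t\cdot(\nabla f(\xi_t)-\nabla f(v_t))\le\zeta_t\cdot\pi(\tau_t,Z_t)$. By strong convexity $|\zeta_t|\le\Lambda|\pi(\tau_t,Z_t)|$, so $|\eta_t|\le\Lambda C_0(1+|X_t|)$. Then (3.1) and Gronwall's lemma give $Z_t\in\mathcal O_{\tau_t}$, and hence $|\eta|\le K_0-1$. The bound on the control is thus inactive, and (3.5) implies (3.8).

Let $\underline\tau=0$. Since $\int_0^\tau X\cdot dS=\int_0^\tau S\cdot\xi\,dt$, the vanishing of (3.5) reads
$$\mathbb E\Big[u'(\rho_\tau)\int_0^\tau\big(S_t-\nabla f(\xi_t)\big)\cdot w'_t\,dt\Big]=0\tag{3.9}$$
for $w'_t=\zeta'_t-\int_0^t\zeta'_s/\tau_s\,ds$, whenever $\zeta'_t/\tau_t$ is bounded. The map $\zeta'\mapsto w'$ is bounded on $L^2([0,\tau])$ by the dual Hardy inequality. So (3.9) extends to all square integrable progressive $\zeta'$.

Every square integrable progressive $w'$ with integral zero arises in this way. Indeed, take $\zeta'_t=w'_t+\tau_t^{-1}\int_0^tw'_s\,ds$, which is square integrable by Hardy's inequality. For any strategy $\xi'$, concavity bounds $\mathbb E\,u(\mathcal R_\tau^{\xi'})-\mathbb E\,u(\rho_\tau)$ by the left-hand side of (3.9) with $w'=\xi'-\xi$. ∎

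The scheme will approximate the normalized value and gradient
$$\Phi=(\Phi_1,\Phi_2,\Phi_3)=\frac1{u'(\rho)}\big(U-u(\rho),\ U_\rho,\ -\nabla_xU\big),\qquad\Phi(0,\cdot)=(0,1,0).$$
By (2.1), (3.3), (3.4) and Proposition 3.2, there is $C_1=C_1(\Lambda)\ge1$ such that
$$\Phi(\tau,z)\in\mathcal K_\tau:=\{\phi:\ |\phi_1|\le C_1,\ C_1^{-1}\le\phi_2\le C_1,\ |\phi_3|\le C_1\tau\}\quad\text{for }z\in\mathcal O_\tau .$$

**Assumption 3.4.** A number $L\ge1$ is given, $\tau_*=\Lambda/L$, and one of the following holds.

- (A) $f\in C^2$, $D^2f$ is $L$-Lipschitz, and $\underline\tau=0$.
- (B) $\underline\tau=\tau_*$.

We then put $\kappa(\tau)=\min\{L,\Lambda/\tau\}\ge1$. Case (B) places no further condition on $f$.

**Proposition 3.5.** *The map $\Phi(\tau,\cdot)$ is Lipschitz on $\mathcal O_\tau$ with constant $C/\tau$. Under Assumption 3.4, it is Lipschitz with constant $C\kappa(\tau)$.*

*Proof.* Let $\kappa$ stand for $\Lambda/\tau$ in the first statement and for $\kappa(\tau)$ in the second. We claim that, on the set of $w$ generated by $\mathcal A_{K_0}$,
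$$|\nabla_xI|\le C,\qquad\nabla_xI\text{ is }C\kappa\text{-Lipschitz in }x,\qquad I+C\kappa|x|^2\text{ is convex in }(x,w).\tag{3.10}$$
The first bound follows from $|w|\le K_0\tau$. For $\kappa=\Lambda/\tau$, the other two follow from the convexity of $f$ and the Lipschitz continuity of $\nabla f$.

It remains to treat $\tau\le\tau_*$ and $\kappa=L$. In case (B) we have $w=0$ and $I=0$. In case (A), the matrix $E_t=D^2f(v_0+w_t)-D^2f(v_0)$ has norm at most $LK_0\tau$, so $\|D_x^2I\|\le LK_0$. Consider a direction $(\tau v',w')$ with $\int w'=0$. The second derivative of $I$ in this direction is
$$\int_0^\tau\Big(w_t'^\top D^2f(v_0+w_t)w'_t+v'^\top E_t(v'+2w'_t)\Big)dt\ge-\tau\big(LK_0\tau+\Lambda L^2K_0^2\tau^2\big)|v'|^2\ge-CL|\tau v'|^2,$$
where we used $L\tau\le\Lambda$. This proves (3.10).

Now let $|x|\le a(0)$ and let $k=(k_x,k_\rho)$ satisfy $|k|\le1$. We show that
$$|U(\tau,z+k)+U(\tau,z-k)-2U(\tau,z)|\le C\kappa\,u'(\rho)|k|^2.\tag{3.11}$$
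Use the maximizer $\eta$ for $z$ at the points $z+\lambda k$, $|\lambda|\le1$. The $\lambda$-derivative of the revenues is $k_\rho+k_x\cdot(N_\tau/\tau-\nabla_xI)$. It varies by at most $C\kappa|k|^2$, and $k_x\cdot N_\tau/\tau$ is a scalar Gaussian variable with $L^2$-norm at most $C|k|$. By (2.1) and (3.3), the derivative of $\lambda\mapsto J(\tau,z+\lambda k,\eta)$ varies by at most $C\kappa u'(\rho)|k|^2$. This bounds the second difference from below.

For the upper bound, let $R^\pm$ be the optimal revenues for $z\pm k$. Let $\bar R$ be the revenues obtained from $z$ with the average of the two maximizers. By (3.2) and (3.10), $\frac12(R^++R^-)\le\bar R+C\kappa|k|^2$. Concavity of $u$ gives
$$\tfrac12\mathbb E[u(R^+)+u(R^-)]\le U(\tau,z)+C\kappa|k|^2\,\mathbb E[u'(\bar R)],$$
and (3.11) follows.

By mollification, (3.11) implies that $\nabla U(\tau,\cdot)$ is locally Lipschitz with constant $C\kappa u'(\rho)$. The assertion follows because $\Phi$ is bounded, $\log u'$ is $\Lambda$-Lipschitz and $\mathcal O_\tau$ is convex. ∎

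**Remark 3.6.** Under Assumption 2.1, Proposition 3.2 gives a rate in Proposition 3.4 of Lazgham (2016). Proposition 3.5 establishes, on compact sets of positive horizons, the regularity postulated in Assumption 4.5 of that paper. ◇

**Lemma 3.7.** *Let $U^\circ,\Phi^\circ,\pi^\circ$ denote the quantities for $\underline\tau=0$. For $\underline\tau>0$ and $|x|\le\Lambda$,*
$$|\Phi_1-\Phi_1^\circ|(\tau,z)+|\pi-\pi^\circ|(\tau,z)\le C\sqrt{\underline\tau}.$$

*Proof.* Set the maximizer for $U^\circ$ equal to zero when $\tau_t\le\underline\tau$. This changes $X$ and $D(\zeta,v)$ by at most $C\underline\tau^2$. By (3.1) and (3.3), $0\le U^\circ-U\le C\underline\tau^2u'(\rho)$ on $\mathcal O_\tau$, which bounds the first term.

If $\tau\le\underline\tau$, Proposition 3.2 bounds the second term. Otherwise, apply Taylor's formula on the unit ball around $z$, which lies in $\mathcal O_\tau$. By Proposition 3.5,
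$$|\nabla(U^\circ-U)(\tau,z)|\le Cu'(\rho)\big(\underline\tau^2/y+y/\underline\tau\big),\qquad0<y\le1.$$
Choose $y=(\underline\tau/\Lambda)^{3/2}$. ∎

We end this section with the identity on which the scheme is based. Fix $z\in\mathcal O_\tau$ and $\tau'\in[0,\tau[$, and let $\ell=\tau-\tau'$. Along the optimal process, put
$$\Gamma=\frac1\tau\int_0^\ell\big(\nabla f(\xi_s)-\nabla f(v_0)\big)ds+\frac{\tau'}\tau\big(\nabla f(v_\ell)-\nabla f(v_0)\big).\tag{3.12}$$
Then $|\Gamma|\le C\ell$. Define
$$A(\rho',\Gamma',\phi)=\Big(\frac{u(\rho')-u(\rho)}{u'(\rho)},0,0\Big)+\frac{u'(\rho')}{u'(\rho)}\Big(\phi_1,\ \phi_2,\ \frac{\tau'}\tau\phi_3+\phi_2\Gamma'\Big).$$
For $y\in\mathbb R^d$, let $\mathcal T_y\phi=(\phi_1,\phi_2,\phi_3-\phi_2\,y/\tau)$. Formula (3.4) at the times $0$ and $\ell$ and the tower property give
$$\Phi(\tau,z)=\mathbb E[\mathcal T_{N_\ell}A^*],\qquad A^*=A\big(\rho_\ell,\Gamma,\Phi(\tau',Z_\ell)\big).\tag{3.13}$$

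## 4. Monte Carlo scheme and convergence results

### 4.1. The complexity result

We count each of the following as one *operation*:

- an evaluation of $u,u',u^{-1},f,\nabla f$ or $\nabla f^*$, or, in case (A), of a product $D^2f(v)\zeta$;
- a multiplication by $\sigma$ or $\sigma^\top$, or a linear combination or scalar product of two vectors;
- an elementary scalar operation, or the drawing of a uniform variable or a standard Gaussian vector.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, and let $\varepsilon\in\,]0,1]$. With suitable parameters, the scheme below returns $\hat{\mathcal E}$ and $\hat\xi$ such that*
$$\|\hat{\mathcal E}-\mathcal E\|_{L^4}+\|\hat\xi-\xi^*\|_{L^4}\le\varepsilon .$$

1. *This can be achieved with at most $C\varepsilon^{-C}$ expected operations, where $C$ depends only on $\Lambda$.*
2. *If $D^2f$ is $L$-Lipschitz with $L\ge1$, then for every $\delta>0$ it can be achieved with at most $C_\delta L^{C_\delta}\varepsilon^{-2-\delta}$ expected operations, where $C_\delta$ depends only on $\Lambda$ and $\delta$.*

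### 4.2. Construction of the scheme

Let Assumption 3.4 hold. Fix an integer $M\ge2$ and put $\beta=2M^2$. The constants $C$ depend neither on $M$ nor on $L$. Define
$$t_j=jM^{-3}\tau_*\quad(0\le j\le M^3),\qquad t_{j+1}=(1+M^{-3})t_j\quad(j\ge M^3).$$
Layer $j\ge1$ is the interval $]t_{j-1},t_j]$, and layer $0$ is $\{0\}$. At most $2M^3(1+\log L)$ layers meet $]0,\Lambda]$.

Fix $\tau\le\Lambda$ in layer $j\ge1$ and $z\in\mathcal O_\tau$. Put $\tau'=t_{j-1}$, $\ell=\tau-\tau'$, $\kappa=\kappa(\tau)$ and $v_0=x/\tau$. Then
$$\kappa\ell\le\Lambda M^{-3},\qquad\kappa(\tau_s)\le2\kappa\quad(0\le s\le\ell).\tag{4.1}$$
By (3.8), the optimal deviation from the linear strategy is $\zeta_s=\mathsf z(\tau_s,X_s,\Phi(\tau_s,Z_s))$, where
$$\mathsf z(t,y,\phi)=\mathbf 1_{\{t>\underline\tau\}}\Big(\nabla f^*\big(\nabla f(y/t)+\phi_3/\phi_2\big)-y/t\Big).$$
For $s<\ell$, $y\in\mathbb R^d$ and $\phi\in\mathcal K_{\tau_s}$, write $v=y/\tau_s$ and $\zeta=\mathsf z(\tau_s,y,\phi)$, and set
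$$F(s,y,\phi)=\Big(-\zeta,\,-D(\zeta,v),\,\frac{g}{\kappa\tau}\Big),\qquad g=\begin{cases}\nabla f(v+\zeta)-\nabla f(v_0),&\tau>\tau_*,\\ \nabla f(v+\zeta)-\nabla f(v)-D^2f(v)\zeta,&\tau\le\tau_*.\end{cases}$$
In case (B) the second expression is read as $0$. Let $F^*_s=F(s,X_s,\Phi(\tau_s,Z_s))$. We extend the optimal process to $Y=(X,\rho,\gamma)$ by
$$dY_s=\Big(-\frac{X_s}{\tau_s}ds,\ X_s\cdot dS_s,\ 0\Big)+F_s^*\,ds,\qquad Y_0=(x,\rho,0).\tag{4.2}$$
The quantity (3.12) then equals $\Gamma(Y_\ell)$, where
$$\Gamma(y,\rho',\gamma)=\kappa\gamma+\mathbf 1_{\{\tau>\tau_*\}}\frac{\tau'}\tau\big(\nabla f(y/\tau')-\nabla f(v_0)\big).$$
For $\tau>\tau_*$ this is immediate. For $\tau\le\tau_*$ it follows by differentiating (3.12) in $\ell$, since $\dot v_s=-\zeta_s/\tau_s$. The function $\Gamma(\cdot)$ is $2\kappa$-Lipschitz.

**Lemma 4.2.** *For $\phi\in\mathcal K_t$ we have $|\mathsf z(t,y,\phi)|\le Ct$, and $\mathsf z$ is $C$-Lipschitz in $\phi$ and $C\kappa(t)$-Lipschitz in $y$. On the range $|\zeta|\le Ct$, the function $D(\zeta,y/t)$ is bounded by $C$ and $C$-Lipschitz in $(\zeta,y)$. Moreover, $|F_s^*|\le C$ and*
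$$|F(s,y,\phi)-F(s,y',\phi')|\le C|\phi-\phi'|+C\ell^{-1}|y-y'|.$$

*Proof.* We have $|\mathsf z|\le\Lambda|\phi_3/\phi_2|$, and $\mathsf z$ is $C$-Lipschitz in $\phi$ and in $v=y/t$. In case (A), its derivative in $v$ is $D^2f(v+\mathsf z)^{-1}(D^2f(v)-D^2f(v+\mathsf z))$, which has norm at most $CLt$. In case (B), it vanishes for $t\le\tau_*$. This proves the claims on $\mathsf z$. The function $D$ has Lipschitz constants $\Lambda|\zeta|$ in $\zeta$ and $2\Lambda|\zeta|$ in $v$, which proves the claims on $D$.

Since $\kappa\le C/\ell$, only the last component of $F$ remains. If $\tau>\tau_*$, then $\kappa\tau=\Lambda$, $\tau_s\ge\tau/2\ge\ell/2$, and $g=\phi_3/\phi_2+\nabla f(v)-\nabla f(v_0)$. If $\tau\le\tau_*$ and (A) holds, then $\kappa=L$, and $g$ has Lipschitz constant $2L|\zeta|\le CL\tau_s$ in each of $\zeta$ and $v$. The Lipschitz estimate follows in both cases. Along the optimal process $|g|\le C\tau$, so $|F^*_s|\le C$. ∎

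**Definition 4.3.** The estimators $\hat\Phi^n(\tau,z)$, $z\in\mathcal O_\tau$, are defined recursively. Every call uses fresh independent randomness. If $n=0$ or $\tau=0$, return $(0,1,0)$. Otherwise proceed as follows.

*Paths.* A path $Y^k=(X^k,\rho^k,\gamma^k)$ of level $k\ge0$ starts at $(x,\rho,0)$, and we write $Z^k=(X^k,\rho^k)$. It carries independent Poisson clocks $l=1,\dots,k$ on $[0,\ell]$ with rates $\lambda_l=\beta^{k-l+1}/\ell$. Between rings it follows (4.2) without the term $F^*$; that is, it trades linearly. When clock $l$ rings at time $s$, the path jumps by
$$\mathsf J_l=\frac{F_l-F_{l-1}}{\lambda_l},\qquad F_0=0,\quad F_i=F\big(s,X^k_{s-},\hat\Phi^i(\tau_s,Z^k_{s-})\big)\quad(i\ge1).$$
After each jump, $Z^k_s$ is projected onto $\mathcal O_{\tau_s}$. At the end, put
$$A^k=A\big(\rho^k_\ell,\ \Gamma(Y^k_\ell),\ \hat\Phi^{k+3}(\tau',Z^k_\ell)\big).$$

*Samples.* Run $Y^k$ and $Y^{k-1}$ with the same Brownian motion, with the conventions $X^{-1}=0$ and $A^{-1}=0$. Let $\Pi_s$ be the orthogonal projection onto the span of $\sigma^\top X^k_{s-}$ and $\sigma^\top X^{k-1}_{s-}$. Put
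$$\tilde N=\int_0^\ell\tau_s\,(b\,ds+\sigma\Pi_s\,dB_s),\qquad\Xi_k=\mathcal T_{\tilde N}(A^k-A^{k-1}).$$

*Averages.* Let $\bar\Phi$ be the sum over $k=0,\dots,n-1$ of the mean of $m_k$ independent copies of $\Xi_k$, where $m_0=\beta^{n+1}$ and $m_k=\beta^{n-1-k}$ for $k\ge1$. Generate three independent copies of $\bar\Phi$, select a member of a closest pair, and return its projection onto $\mathcal K_\tau$.

The paths stay in $\mathcal O_{\tau_s}$, because $|X^k|$ decreases between rings. Between consecutive rings of the two paths, $X^k_s/\tau_s$, $X_s^{k-1}/\tau_s$ and $\Pi_s$ are constant. One Gaussian vector $\int\tau_s\,dB_s$ per interval therefore simulates the paths and $\tilde N$ exactly. The rings are generated as a single marked Poisson process, at a bounded expected number of operations per ring.

### 4.3. Convergence of the scheme

Let $C_*$ be the diameter of $\mathcal K_\Lambda$. We will prove that
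$$\|\hat\Phi^n(\tau,z)-\Phi(\tau,z)\|_{L^4}\le C_*M^{-n}.\tag{4.3}$$
In the next two lemmas we suppose that all recursive calls satisfy (4.3) at every admissible argument. Since calls use fresh randomness, the bound then also holds conditionally on their arguments.

**Lemma 4.4.** *Let $Y$ and $Y^k$ be driven by the same Brownian motion. Then*
$$\|Y^k_\ell-Y_\ell\|_{L^4}\le C\ell M^{-k},\qquad\|A^k-A^*\|_{L^3}\le CM^{-k-3}.$$

*Proof.* Put $\Delta=Y^k-Y$ and $e=\ell M^{-k}$. Let $\mathbb E'$ denote expectation over the calls made at time $s$, given the current states. Proposition 3.5, Lemma 4.2 and (4.1) give
$$(\mathbb E'|F_l-F_s^*|^4)^{1/4}\le C\big(M^{-l}+|\Delta|/\ell\big),\qquad0\le l\le k.$$
The mean jumps telescope, so
$$\Big|\sum_l\lambda_l\mathbb E'\mathsf J_l-F^*_s\Big|=|\mathbb E'F_k-F^*_s|\le\frac C\ell(e+|\Delta|).$$
For $p\in\{2,4\}$, writing $i=k-l+1$ and using $\beta^{p-1}\ge2M^p$, we obtain
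$$\sum_l\lambda_l\mathbb E'|\mathsf J_l|^p\le\frac C\ell\sum_{i\ge1}\beta^{-i(p-1)}(M^ie+|\Delta|)^p\le\frac C\ell(e+|\Delta|)^p.$$

Apply Itô's formula to $|\Delta|^4$. The singular drift $-(X^k_s-X_s)/\tau_s$ gives a nonpositive contribution. So do the projections, since $Z_s$ lies in the convex set $\mathcal O_{\tau_s}$. The term $(X^k-X)\cdot dS$ contributes a drift of at most $C|\Delta|^4$. For the jumps we use
$$|\Delta+\mathsf J|^4\le|\Delta|^4+4|\Delta|^2\Delta\cdot\mathsf J+C|\Delta|^2|\mathsf J|^2+C|\mathsf J|^4 .$$
It follows that $\mathbb E|\Delta_t|^4\le C\ell^{-1}\int_0^t(e^4+\mathbb E|\Delta_s|^4)\,ds$. Gronwall's lemma on $[0,\ell]$ gives the first assertion.

Next, $X^k$ and the $\rho$-components of all $F_l$ are bounded by $C$. Hence the jumps $\mathsf J_l^\rho$ of $\rho^k$ are bounded by $C/\lambda_l$. For $|p|\le24\Lambda$, telescoping again gives
$$\sum_l\lambda_l\mathbb E'\big[e^{p\mathsf J_l^\rho}-1\big]\le C+C\sum_l\lambda_l^{-1}\le C.$$
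Itô's formula and Gronwall's lemma yield $\mathbb E\,e^{24\Lambda|\rho^k_\ell-\rho|}\le C$.

Since $\Gamma(Y_\ell)$ and $\mathcal K_{\tau'}$ are bounded, (2.1) implies
$$|A^k-A^*|\le Ce^{\Lambda|\rho^k_\ell-\rho|+\Lambda|\rho_\ell-\rho|}\Big(\kappa|\Delta_\ell|+|\hat\Phi^{k+3}(\tau',Z^k_\ell)-\Phi(\tau',Z_\ell)|\Big).$$
The exponential factor is bounded in $L^{12}$. By Proposition 3.5, (4.1) and (4.3), the bracket has $L^4$-norm at most $CM^{-k-3}$. Hölder's inequality concludes the proof. ∎

**Lemma 4.5.** *We have $\mathbb E\,\Xi_k=\mathbb E[\mathcal T_{N_\ell}A^k]-\mathbb E[\mathcal T_{N_\ell}A^{k-1}]$. Moreover, $\|\Xi_0\|_{L^2}\le C$, and $\|\Xi_k\|_{L^2}\le CM^{-k-2}$ for $k\ge1$.*

*Proof.* Condition on the clocks and on the random seeds of all calls. The two paths are then functions of the independent isotropic Gaussian vectors $G_i=\int\tau_s\,dB_s$ attached to the intervals between rings. They depend on $G_i$ only through $\Pi_iG_i$, and the projection $\Pi_i$ is determined by the earlier $\Pi_{i'}G_{i'}$.

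Replace each $G_i$ by its reflection $(2\Pi_i-\mathrm{Id})G_i$. This preserves the joint law, leaves $A^k$, $A^{k-1}$ and $\tilde N$ unchanged, and changes the sign of $N_\ell-\tilde N$. The first assertion follows.

The martingale part of $\tilde N$ has quadratic variation
$$\int_0^\ell\tau_s^2\operatorname{tr}(\sigma\Pi_s\sigma^\top)\,ds\le2\Lambda\tau^2\ell,$$
because $\Pi_s$ has rank at most two. The constants in the Burkholder-Davis-Gundy inequality for the Euclidean norm do not depend on the dimension, so $\|\tilde N/\tau\|_{L^6}\le C$. Thus $\|\Xi_k\|_{L^2}\le C\|A^k-A^{k-1}\|_{L^3}$. Now apply Lemma 4.4 and $\|A^*\|_{L^3}\le C$. ∎

**Proposition 4.6.** *There are $M_0$ and $C_2$, depending only on $\Lambda$, such that (4.3) holds for all $M\ge M_0$, $n\ge0$, $\tau\le\Lambda$ and $z\in\mathcal O_\tau$. A call of $\hat\Phi^n$ in layer $j$ takes at most $(C_2M^2)^{n+4j}$ expected operations.*

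*Proof.* We use induction on $\nu=n+4j$. The cases $n=0$ and $j=0$ are clear. Otherwise, the recursive calls have level at most $n-1$ in layer $j$, or level at most $n+2$ in layer $j-1$. So Lemmas 4.4 and 4.5 apply.

For every unit vector $y$ we have $\|y\cdot N_\ell/\tau\|_{L^2}\le C$. By (3.13),
$$|\mathbb E\bar\Phi-\Phi(\tau,z)|=|\mathbb E\,\mathcal T_{N_\ell}(A^{n-1}-A^*)|\le CM^{-n-2}.$$
The variance satisfies
$$\mathbb E|\bar\Phi-\mathbb E\bar\Phi|^2\le C\beta^{-n-1}+C\sum_{k=1}^{n-1}M^{-2k-4}\beta^{k+1-n}\le CM^{-2n-2}.$$

The selection step is the median device of Nemirovski and Yudin (1983). Let $e_1,e_2,e_3$ be the errors of the three copies and $e_*$ their median. A closest pair has distance at most $2e_*$ and contains a point with error at most $e_*$. The selected copy therefore has error at most $3e_*$. Since $e_*^4\le\sum_{i<i'}e_i^2e_{i'}^2$, independence bounds its $L^4$-error by $4\|e_1\|_{L^2}\le CM^{-n-1}$. Projection does not increase the error. This proves (4.3) once $M\ge M_0:=\max\{2,C/C_*\}$.

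We turn to the cost. The expected number of direct calls of level $l<n$ in layer $j$ is at most
$$C\sum_{k=l}^{n-1}\beta^{n-1-k}\beta^{k-l+1}=C(n-l)\beta^{n-l}.$$
These calls have index $\nu-(n-l)$. There are at most $6\beta^{n+1-k}$ direct calls of level $k+3$ in layer $j-1$, and these have index $\nu-(n+1-k)$. The remaining work is proportional to the number of direct calls.

Let $c_\nu$ be the largest expected cost of a call of index at most $\nu$. Then $c_0=1$ and
$$c_\nu\le C\sum_{i=1}^\nu i\beta^ic_{\nu-i}.$$
Choose $C'$ with $C\sum_{i\ge1}i\,C'^{-i}\le1$. Induction gives $c_\nu\le(C'\beta)^\nu$. ∎

*Proof of Theorem 4.1.* Put $\rho=R_0-Tf(X_0/T)$ and $z=(X_0,\rho)$. By Proposition 3.3,
$$\mathcal E=u^{-1}\big(u(\rho)+u'(\rho)\Phi^\circ_1(T,z)\big),\qquad\xi^*=\nabla f^*\big(\nabla f(X_0/T)+\Phi^\circ_3(T,z)/\Phi^\circ_2(T,z)\big).$$
By Proposition 3.2, $|\mathcal E-\rho|\le C_3$ for some $C_3=C_3(\Lambda)$. Define $\hat{\mathcal E}$ and $\hat\xi$ by inserting $\hat\Phi^n(T,z)$ into these formulas, after truncating the argument of $u^{-1}$ to $[u(\rho-C_3),u(\rho+C_3)]$. The outputs are $C$-Lipschitz functions of $\hat\Phi^n_1$ and $\hat\Phi^n_3/\hat\Phi^n_2$, respectively.

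For the second statement use case (A), where $\Phi=\Phi^\circ$. Choose $M\ge M_0$ with $M^\delta\ge C_2$, and the least $n$ for which the error bound $CM^{-n}$ is at most $\varepsilon/2$. Since $j\le2M^3(1+\log L)$, the cost is at most
$$M^{(2+\delta)(n+4j)}\le C_\delta L^{C_\delta}\varepsilon^{-2-\delta}.$$

For the first statement use case (B) with $\delta=1$ and $L=C\varepsilon^{-2}$. By Lemma 3.7, freezing adds an error of at most $\varepsilon/2$ if this $C$ is large enough. The same cost bound then reads $C\varepsilon^{-C}$. ∎

### 4.4. Construction of a nearly optimal strategy

Lazgham (2015b, Remark 2.10) points out that no convergent method was known for the optimal feedback dynamics. The scheme provides one.

**Corollary 4.7.** *Suppose that Assumption 2.1 holds and that $D^2f$ is $L$-Lipschitz, $L\ge1$. For $\varepsilon\in\,]0,1]$ and $\delta>0$ there is a randomized strategy $\xi$ with $\mathbb E[u(\mathcal R^\xi_T)]\ge u(\mathcal E-\varepsilon)$. It observes its position and revenues at finitely many times and uses at most $C_\delta L^{C_\delta}\varepsilon^{-2-\delta}$ expected operations in total.*

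*Proof.* Work in case (A) with $\tau=T$, and mark the optimal processes with a star. Let $s_i=iT/q$ for an integer $q$. At time $s_i$, project $Z_{s_i}$ onto $\mathcal O_{\tau_{s_i}}$ and estimate $\Phi$ there with $L^4$-error $q^{-1/2}$. Let $\hat\zeta_i$ be the resulting value of $\mathsf z$, and use $\eta=\hat\zeta_i/\tau_{s_i}$ on $[s_i,s_{i+1}[$. By Lemma 4.2, $|\eta|\le C$.

In (3.13) we have $\|Z_\ell-(\tau'x/\tau,\rho)\|_{L^4}\le C\sqrt\ell$ and $|\Gamma|+(1-\tau'/\tau)|\Phi_3|\le C\ell$. Also $\|y\cdot N_\ell/\tau\|_{L^2}\le C\sqrt\ell$ for unit vectors $y$. With Proposition 3.5 this gives
$$|\Phi(\tau,x,\rho)-\Phi(\tau',\tau'x/\tau,\rho)|\le CL\sqrt{\tau-\tau'}$$
for all horizons $\tau'<\tau$ and $(x,\rho)\in\mathcal O_\tau$. Since $v^*$ is $K_0$-Lipschitz, $\|\zeta^*_t-\zeta^*_{s_i}\|_{L^4}\le CLq^{-1/2}$ on $[s_i,s_{i+1}[$.

Let $e(t)=\sup_{s\le t}\|Z_s-Z^*_s\|_{L^4}$. Lemma 4.2 and (3.1) now yield
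$$\|\zeta_t-\zeta^*_t\|_{L^4}\le CLq^{-1/2}+C\kappa(\tau_t)e(t),\qquad e(t)\le C\int_0^t\|\zeta_s-\zeta^*_s\|_{L^4}\,ds .$$
As $\int_0^\Lambda\kappa=\Lambda(1+\log L)$, Gronwall's lemma bounds both quantities by $CL^Cq^{-1/2}$.

Write $R$ and $R^*$ for the terminal revenues. By concavity,
$$u(R^*)-u(R)\le u'(R^*)(R^*-R)+\big(u'(R)-u'(R^*)\big)(R^*-R).$$
Apply (3.9) conditionally on the random seeds. The first term then has expectation at most $\frac\Lambda2\mathbb E[u'(R^*)\int|\xi-\xi^*|^2]$, and $\int|\xi-\xi^*|^2\le C\int|\zeta-\zeta^*|^2$ by the dual Hardy inequality. The second term has expectation at most $Cu'(\rho)e(T)^2$. The utility loss is therefore at most $CL^Cu'(\rho)/q$.

Since $u(\mathcal E)-u(\mathcal E-\varepsilon)\ge u'(\rho)\varepsilon/C$, it suffices to take $q$ of order $L^C/\varepsilon$. The $q$ calls cost at most $C_\delta L^{C_\delta}q^{2+\delta}$ in total. ∎

## 5. Examples and lower bounds

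### 5.1. Index baskets

Consider $x_i/d$ shares of asset $i$, for $i=1,\dots,d$. Suppose that the $x_i$, the drifts and the volatilities are bounded, and let the correlations be arbitrary. Let the cost rate be $d^{-1}\sum_if_i(-\dot x_i)$, where each $f_i$ satisfies Assumption 2.1 in dimension one.

In the variable $X=x/\sqrt d$, the covariance matrix is divided by $d$ and the drift by $\sqrt d$. The cost becomes $f(\xi)=d^{-1}\sum_if_i(\sqrt d\,\xi_i)$. Hence Assumption 2.1 holds with $\Lambda$ independent of $d$, and the first part of Theorem 4.1 applies. If the $f_i''$ are uniformly Lipschitz, then $L=O(\sqrt d)$, and the second part gives $\varepsilon^{-2-\delta}$ times a polynomial in $d$.

### 5.2. Perturbations of exponential utility

We now consider algorithms that know all the data except $f$. A *query* at a point returns the values there of $f$, $f^*$ and their first two derivatives. Queries may be chosen adaptively, and all other computation is free.

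**Theorem 5.1.** *For each $d\ge1$ there are $c_d,\varepsilon_d>0$ with the following property. Let $\varepsilon<\varepsilon_d$. Suppose that an algorithm approximates $\mathcal E$ with root mean square error at most $\varepsilon$ for all $d$-dimensional data that satisfy Assumption 2.1 with $\Lambda=2$ and have a $1$-Lipschitz $D^2f$. Then, for some such data, it makes*

1. *at least $c_d\,\varepsilon^{-d/15}$ queries, if it is deterministic;*
2. *at least $c_d\,\varepsilon^{-2d/(d+30)}$ expected queries, if it is randomized.*

We hide small bumps in $f$, as Bakhvalov (1959) does for integration. The difficulty is that the value only feels $f$ at rates that the optimal strategy uses. We therefore show that, for a utility close to the exponential one, these rates spread over a $d$-dimensional set. In this subsection, $c>0$ and $C$ may depend on $d$.

Take $T=1$, $b=0$, and $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_i=i/d$. Put $\alpha_i(t)=d^{-1/2}\sinh(\sigma_i(1-t))$, so that $\ddot\alpha=\Sigma\alpha$. Let
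$$X_0=\alpha(0),\qquad R_0=\int_0^1\big(\alpha^\top\Sigma\alpha+\tfrac12|\dot\alpha|^2\big)dt .$$
For a large integer $q$, put $\varsigma=q^{-3}$ and $h=q^{-4}$. Define $u$ by $u(0)=0$ and $u'(r)=\exp(-r-\varsigma\psi(r))$. Here $\psi(0)=0$, and $\psi'(r)$ is $r$ truncated at $\pm1/(2\varsigma)$. Then $\frac12\le-u''/u'\le\frac32$, $\psi\ge0$, and $|\psi(r)-r^2/2|\le\varsigma|r|^3$.

Divide the cube with center $-\dot\alpha(1/2)\neq0$ and side $\varsigma$ into $q^d$ cells with side $h$ and centers $y_j$. Fix a nonnegative $\varphi\in C_c^\infty(]-\frac38,\frac38[^d)$ that is positive on $[-\frac14,\frac14]^d$ and whose derivatives of orders $0$ to $3$ have norm at most $\frac12$. For $\theta\in[0,1]^{q^d}$, put
$$\varphi_j(y)=h^3\varphi\Big(\frac{y-y_j}h\Big),\qquad\varphi_\theta=\sum_j\theta_j\varphi_j,\qquad f_\theta=\tfrac12|\cdot|^2+\varphi_\theta .$$
For large $q$, these data satisfy the hypotheses of Theorem 5.1. Let $\xi^\theta,X^\theta,R^\theta$ be the optimal rate, position and terminal revenues. By Proposition 3.3, $\xi^\theta$ and $X^\theta$ are bounded uniformly in $q$ and $\theta$.

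Let $\mathbb P^0$ be the measure under which $W=B+\int\sigma\alpha\,dt$ is a Brownian motion, and put $G_t=\int_0^t\sigma\alpha\cdot dW$. Then $d\mathbb P/d\mathbb P^0$ is proportional to $e^{G_1}$. With $\chi(y)=y\coth y$, define
$$k_i(t,s)=\tfrac12\alpha_i(t)\big(\chi(\sigma_i(1-t))-\chi(\sigma_i(1-s))\big),\qquad Y_t=\int_0^tk(t,s)\,dG_s .$$
Direct differentiation gives $\partial_t^2k=\Sigma(k+\alpha)$, and $k(s,s)=k(1,s)=0$. Hence $Y_0=Y_1=0$, and the Gaussian process $P_t=\dot Y_t=\int_0^t\partial_tk(t,s)\,dG_s$ satisfies
$$dP_t=\Sigma(Y_t+G_t\alpha_t)\,dt+\partial_tk(t,t)\,dG_t.\tag{5.1}$$

**Lemma 5.2.** *Let $\bar\xi=-\dot\alpha-\varsigma P$. For large $q$ and all $\theta$, we have $\mathbb E^0\int_0^1|\xi^\theta_t-\bar\xi_t|^2dt\le C\varsigma^4$.*

*Proof.* The strategy $\bar\xi$ has position $\bar X=\alpha+\varsigma Y$. Integration by parts shows that its revenues are
$$\bar R=G_1+\varsigma\int_0^1\sigma Y\cdot dW-\frac{\varsigma^2}2\int_0^1|P|^2dt-\int_0^1\varphi_\theta(\bar\xi)\,dt.$$
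Put $\Theta=e^{G_1}u'(\bar R)$ and $\Upsilon=\int_0^1\sigma Y\cdot dW+\frac12G_1^2$. Then $\log\Theta=-\varsigma\Upsilon+O(\varsigma^2)$ in every $L^p(\mathbb P^0)$, $p<\infty$. Since $\psi\ge0$ and $Y,P$ are Gaussian, $\Theta$ is bounded in $L^{16}(\mathbb P^0)$ for small $\varsigma$. Therefore
$$\Theta=1-\varsigma\Upsilon+O(\varsigma^2)\quad\text{in }L^8(\mathbb P^0).\tag{5.2}$$

Let $\Delta=X^\theta-\bar X$ and $e^2=\mathbb E^0\int|\dot\Delta|^2$. Strong convexity of $f_\theta$ gives $R^\theta-\bar R\le\mathcal L-\frac14\int|\dot\Delta|^2$, where
$$\mathcal L=\int_0^1\sigma\Delta\cdot dW-\varsigma\int_0^1P\cdot\dot\Delta\,dt+\int_0^1\nabla\varphi_\theta(\bar\xi)\cdot\dot\Delta\,dt .$$
Since $\Delta_0=\Delta_1=0$, (5.1) and the Itô isometry give
$$\mathbb E^0\int_0^1P\cdot\dot\Delta\,dt=-\mathbb E^0\int_0^1\Delta^\top\Sigma(Y+G\alpha)\,dt=-\mathbb E^0\Big[\Upsilon\int_0^1\sigma\Delta\cdot dW\Big].$$
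Thus the terms of order $1$ and $\varsigma$ in $\mathbb E^0[\Theta\mathcal L]$ vanish. By (5.2) and $|\nabla\varphi_\theta|\le\varsigma^2$, we get $|\mathbb E^0[\Theta\mathcal L]|\le C\varsigma^2e$.

Optimality and concavity give $\mathbb E[u'(\bar R)(R^\theta-\bar R)]\ge0$. Hence $\mathbb E^0[\Theta\int|\dot\Delta|^2]\le C\varsigma^2e$. Finally, $\int|\dot\Delta|^2$ is bounded in $L^2(\mathbb P^0)$, and $\mathbb P^0(\Theta<\frac12)\le C\varsigma^8$ by (5.2). So $e^2\le C\varsigma^2e+C\varsigma^4$. ∎

**Lemma 5.3.** *Put $a_j(\theta)=\mathbb E\big[u'(R^\theta)\int_0^1\varphi_j(\xi_t^\theta)\,dt\big]\ge0$. For large $q$, every $\theta$, and every set $\mathcal J$ of at least $q^d/4$ cells,*
$$\sum_{j\in\mathcal J}a_j(\theta)\ge c\,q^{-15}.$$

*Proof.* We first show that $P_t$ is nondegenerate for $t\in[\frac12,\frac34]$. Suppose that $y\cdot P_t=0$ almost surely. Then $y\cdot\partial_tk(t,s)=0$ for $s\le t$. The meromorphic function $s\mapsto\sum_iy_i\dot\alpha_i(t)\chi(\sigma_is)$ is therefore constant. If $i$ is the largest index with $y_i\ne0$, the $i$-th term has a pole of modulus $\pi/\sigma_i$ that no other term shares, because $\dot\alpha_i(t)\ne0$. Hence $y=0$.

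Consequently, for $t\in[\frac12,\frac12+\varsigma]$, the $\mathbb P^0$-density of $\bar\xi_t$ is at least $c\varsigma^{-d}$ on the large cube. So $\bar\xi_t$ lies with probability at least $c$ in one of the cubes $y_j+[-h/8,h/8]^d$, $j\in\mathcal J$.

Let $O\in[0,1]$ be the fraction of the time interval $[\frac12,\frac12+\varsigma]$ that $\xi^\theta$ spends in the cubes $y_j+[-h/4,h/4]^d$, $j\in\mathcal J$. Lemma 5.2 and Markov's inequality give
$$\mathbb E^0[O]\ge c-C\varsigma^3h^{-2}=c-C/q\ge c/2 .$$
By the Cauchy-Schwarz inequality,
$$(\mathbb E^0[O])^2\le\mathbb E[u'(R^\theta)O]\ \mathbb E\big[(d\mathbb P^0/d\mathbb P)^2/u'(R^\theta)\big].$$
The last factor is bounded by (2.1) and (3.3). Hence $\sum_{j\in\mathcal J}a_j\ge c\,\varsigma h^3\,\mathbb E[u'(R^\theta)O]\ge c\,q^{-15}$. ∎

*Proof of Theorem 5.1.* Let $V(\theta)$ and $\mathcal E(\theta)$ be the value and the certainty equivalent for $f_\theta$. Using the strategy $\xi^\theta$ with the cost $f_{\theta'}$ gives
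$$V(\theta')\ge\mathbb E\Big[u\Big(R^\theta+\sum_j(\theta_j-\theta'_j)\int_0^1\varphi_j(\xi^\theta_t)\,dt\Big)\Big].$$
Thus $V$ is Lipschitz, and $\partial_jV=-a_j$ at interior points of differentiability. Also $V(0)-V(\mathbf 1_{\mathcal J})\ge c\sum_{j\in\mathcal J}a_j(\mathbf 1_{\mathcal J})$. By Proposition 3.2, $\mathcal E(\theta)$ stays in a fixed bounded interval, on which $u'$ lies between positive constants. Hence $\mathcal E$ is Lipschitz and
$$-\partial_j\mathcal E\ge c\,a_j\ \text{ a.e.},\qquad\mathcal E(0)-\mathcal E(\mathbf 1_{\mathcal J})\ge c\,q^{-15}\ \text{ if }|\mathcal J|\ge q^d/4.\tag{5.3}$$

The supports of the bumps are at mutual distance at least $h/4$, and $|\nabla f_\theta^*(y)-y|\le h^2$. So for large $q$ the answer to a query at $y$ depends on at most one coordinate of $\theta$, and $y$ determines which one. We may suppose that the query reveals this coordinate.

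Suppose that a deterministic algorithm makes at most $q^d/2$ queries for $\theta=0$. Let $\mathcal J$ be the set of unrevealed coordinates. The output is the same for $0$ and $\mathbf 1_{\mathcal J}$, so by (5.3) the error is at least $cq^{-15}$ for one of them. Taking the largest $q$ with $cq^{-15}>\varepsilon$ proves the first statement.

Now suppose that a randomized algorithm makes at most $q^d/4$ expected queries for every $\theta$. Draw $\theta$ uniformly. With probability at least $\frac12$, the set $\mathcal J$ of unrevealed coordinates has at least $q^d/2$ elements. On this event, condition on the randomness of the algorithm and on the revealed values. The output is then fixed, and the $\theta_j$, $j\in\mathcal J$, are independent and uniform.

With conditional probability at least $\frac12$, at least half of them lie in $[\frac14,\frac34]$. Integration by parts, (5.3) and Lemma 5.3 therefore give
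$$\operatorname{Cov}\Big(\mathcal E,-\sum_{j\in\mathcal J}\theta_j\Big)=\mathbb E\sum_{j\in\mathcal J}\frac{\theta_j(1-\theta_j)}2\,(-\partial_j\mathcal E)\ge c\,q^{-15}.$$
By the Cauchy-Schwarz inequality, the conditional variance of $\mathcal E$ is at least $cq^{-30-d}$. Hence the root mean square error is at least $cq^{-15-d/2}$ for some $\theta$. Taking the largest $q$ for which this exceeds $\varepsilon$ proves the second statement. ∎

**Remark 5.4.** Let $d\to\infty$ in Theorem 5.1. A bound $C(d)\varepsilon^{-p}$ with $p$ independent of $d$ is then impossible for deterministic algorithms, whatever $C(d)$ is. For randomized algorithms it requires $p\ge2$. On the same class of data, Theorem 4.1 attains every $p>2$ with a constant independent of $d$. ◇
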